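# REDUCING HALLUCINATIONS BY LAZY PROJECTION: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The paper *Reducing Hallucinations in Generative Models through Truncated Statistics* shows how to maximize likelihood in a powerful exponential family while bounding the probability of invalid outputs. We give a short, self-contained proof of its main theorem. The key observation is that all invalid points lie in one halfspace. Stochastic gradient descent with lazy projections, started far away, therefore stays exactly on a level set of the likelihood, where the log hallucination rate agrees with a convex function. The argument also lowers the dependence of the query bound on the dimension from $k^2$ to $k^{3/2}$. The time bound counts a run of rejection sampling as one oracle call. We need this convention only to measure the initial hallucination rate, and we show that the bound is impossible if every proposal is charged separately.

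## 1 INTRODUCTION

A generative model can fit its training data well and still produce outputs that are false or malformed. Hanneke et al. (2018) proposed to study such **hallucinations** by letting the learner ask whether its own outputs are valid. Given data $x_1,\dots,x_n\in X$, a family $\{p_\theta\}$ and an unknown set $S\subseteq X$ of invalid points, the target is

$$\theta^*\in\arg\min_\theta\ \mathcal L(\theta)\quad\text{s.t.}\quad p_\theta(S)\le\alpha,\qquad\text{where } \mathcal L(\theta)=-\frac1n\sum_{i=1}^n\log p_\theta(x_i).\tag{1}$$

The constraint is not convex. Nevertheless, the paper named in the abstract, cited below as [RH], gives an efficient algorithm for a class of exponential families (its Theorem 16). Much of its proof deals with two difficulties: an approximate minimizer may lie in the interior of a sublevel set of $\mathcal L$, and the search over sublevel sets may pass the optimum.

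**Central question.** *Can the algorithm be arranged so that neither difficulty arises?*

### 1.1 OUR RESULTS

It can, under the same expressivity hypothesis (Definition 17 of [RH]).

**Definition 1** (Powerful model). *The family is powerful with respect to $S$ and the data if, for every $\theta$ and every $0<\beta<p_\theta(S)$, some $\theta'$ satisfies $p_{\theta'}(S)=\beta$ and*
$$p_{\theta'}(S)/p_\theta(S)\le\exp\big(\mathcal L(\theta)-\mathcal L(\theta')\big).$$

**Theorem 2** (Informal version of Theorem 8). *For a well-conditioned powerful exponential family with $k$ parameters, $\widetilde O(k^{3/2}\log^2(1/\alpha)/\epsilon^2)$ calls to a sampler of invalid outputs suffice to compute $\hat\theta$ with $\mathcal L(\hat\theta)\le\mathcal L(\theta^*)$ and $p_{\hat\theta}(S)\le(1+\epsilon)\alpha$. Conditioned on $S$, the models $p_{\theta^*}$ and $p_{\hat\theta}$ are within $\epsilon$ in KL divergence.*

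Appendix A derives the additive guarantee of Theorem 3 of [RH], using membership queries alone.

### 1.2 OUR TECHNIQUES

We keep three ideas from [RH]: minimizing the truncated loss over sublevel sets of $\mathcal L$, extracting from powerfulness a direction $u$ along which that loss never increases, and using a random vector to correlate with the unknown $u$. None of its lemmas is used.

**Staying on the Boundary.** Every individual stochastic gradient has nonpositive inner product with $u$. Lazy projection accumulates gradient steps in an unprojected vector $y_t$, so $u^\top y_t$ never decreases. If it starts large enough, $y_t$ never enters the sublevel set, and every projection lands on the boundary. This replaces the regularized objective and the analysis of its approximate minima (Definition 23 and Proposition 24 of [RH]).

**Approaching the Optimum from Below.** The best log hallucination rate is a convex function of the permitted loss. Doubling a step that has not halved this function cannot pass its root. One stopping rule then replaces the overshoot estimates, the binary search and the two-part case analysis (Lemma 14, Proposition 15, Algorithm 4 and Appendix F of [RH]).

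**One Moment Bound.** Neither step requires a smoothness estimate for the truncated loss. A second-moment bound takes the place of Lemmas 9, 10, 25 and 27 of [RH].

### 1.3 RELATED WORK

**Learning with Validity Queries.** The query model is due to Hanneke et al. (2018). Rittler & Chaudhuri (2024) study its query complexity under realizability assumptions. The closest work is [RH], and we know of no other proof of its theorem.

**Truncated Statistics.** Projected stochastic gradient descent on the truncated likelihood was developed by Daskalakis et al. (2018) and extended to exponential families by Lee et al. (2023). Karatapanis et al. (2025) obtained polynomial dependence on the inverse survival mass. To our knowledge, the search through growing sublevel sets entered this literature there.

**Borrowed Tools.** Lazy projection, or dual averaging, and its convergence bound are due to Zinkevich (2003) and Nesterov (2009). Tracking $u^\top y_t$ is the perceptron argument, which Blum et al. (1998) combined with a random start. Sliding a minimizer to the boundary is familiar from trust-region problems (Moré & Sorensen, 1983). Our outer loop is a doubling variant of level-set root finding (Lemaréchal et al., 1995; Aravkin et al., 2016). We estimate masses by path sampling (Gelman & Meng, 1998) and bound moments by Gaussian averaging, as in Hsu et al. (2012). What we need of each tool is proved below.

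## 2 PRELIMINARIES

Let $p_\theta(x)=h(x)\exp(\theta^\top T(x)-A(\theta))$, with $T:X\to\mathbb R^k$ and open parameter space $\Theta=\{A<\infty\}$. As in [RH], we assume

$$\lambda I\preceq\nabla^2A(\theta)=\mathrm{Cov}_{p_\theta}[T]\preceq LI\qquad(\theta\in\Theta).\tag{2}$$

The upper bound keeps $A$ bounded above on bounded subsets of the convex set $\Theta$. By Fatou's lemma $\Theta$ is also closed, so $\Theta=\mathbb R^k$.

Let $\theta_0$ minimize $\mathcal L$, and suppose $p_{\theta_0}(S)>\alpha>0$. Translate $T$, $\theta$ and $\mathcal L$ so that $\sum_iT(x_i)=0$, $\theta_0=0$ and $\mathcal L(0)=0$. Then $\mathcal L$ is convex and, for $s\in[0,1]$,

$$p_\theta=p_0\,e^{\theta^\top T-\mathcal L(\theta)},\qquad \tfrac\lambda2\|\theta\|^2\le\mathcal L(\theta)\le\tfrac L2\|\theta\|^2,\qquad\mathcal L(s\theta)\le s\mathcal L(\theta).\tag{3}$$

For $r\ge0$, the set $K_r=\{\mathcal L\le r\}$ is compact and convex. We write $\Pi_r$ for Euclidean projection onto it, and put $r^*=\mathcal L(\theta^*)$ and $\ell=1+\log(1/\alpha)$.

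### 2.1 TRUNCATED STATISTICS

**Truncated Loss.** Let $p_\theta^S$ denote $p_\theta$ conditioned on $S$, and define

$$m(\theta)=\log\frac{p_\theta(S)}{\alpha},\qquad f(\theta)=\mathcal L(\theta)+m(\theta)=\log\mathbb E_{p_0}\big[\mathbf 1_Se^{\theta^\top T}\big]-\log\alpha .$$

Up to a constant, $f$ is the truncated loss $\mathcal L_S$ of [RH]. As a log-partition function it is smooth and convex. Since $p^S_\theta=\alpha^{-1}p_0\mathbf 1_Se^{\theta^\top T-f(\theta)}$, we have

$$\nabla f(\theta)=\mathbb E_{p_\theta^S}[T],\qquad \mathrm{KL}(p^S_{\theta^*}\|p^S_\theta)=f(\theta)-f(\theta^*)-\nabla f(\theta^*)^\top(\theta-\theta^*).\tag{4}$$

**Oracles.** We have a membership oracle $\mathbf 1_S$ and an *$\alpha$-truncated sample oracle* $M_S$. The latter returns a fresh sample from $p_\theta^S$ if $p_\theta(S)\ge\alpha$, and may return anything otherwise. An oracle with a smaller threshold also qualifies.

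As in [RH], $\theta_0$ is available, and sampling from $p_\theta$, evaluating $T$ and $\mathcal L$, and computing $\Pi_r$ are primitives. None of these involves $S$. The numbers $\lambda,L$ are known constants.

**Cost of a Call.** In [RH] (Section 2.1 and Algorithm 3), a truncated sample is produced by rejection sampling: draw from $p_\theta$ until a point of $S$ appears. We count such a run as one call to $M_S$. This matters only for $O(1/\epsilon^2)$ initial runs at $\theta_0$, whose lengths we record. They use $O(1/(\epsilon^2p_{\theta_0}(S)))$ membership queries in expectation. All later calls treat $M_S$ as a black box.

Some such allowance is necessary. Appendix F.1 of [RH] asserts that $O(\epsilon^{-1}\log(1/\alpha))$ Bernoulli trials estimate $\log p_\theta(S)$, which fails for masses near $\alpha$. Appendix B below shows that if every membership query is charged separately, any algorithm needs time $\Omega(1/\alpha)$, even with a perfect black-box sampler.

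## 3 GENERATION WITHOUT HALLUCINATIONS: A ROOT-FINDING PROBLEM

We begin with the geometric meaning of Definition 1. Its inequality says exactly that $f(\theta')\le f(\theta)$.

**Lemma 3** (Invalid points lie in a halfspace). *The family is powerful if and only if some unit vector $u$ satisfies $u^\top T\le0$ at $p_0$-almost every point of $S$.*

*Proof.* If the family is powerful, the continuous function $m$ is unbounded below on the closed convex set $\{f\le f(0)\}$. This set is therefore unbounded, so it contains a ray $\{su:s\ge0\}$. If $u^\top T>0$ on a subset of $S$ of positive probability, then $f(su)\to\infty$ by monotone convergence, a contradiction.

Conversely, given $u$, the function $s\mapsto f(\theta+su)$ is nonincreasing, while $\mathcal L(\theta+su)\to\infty$. Hence $m(\theta+su)$ takes every value below $m(\theta)$ at some $s>0$. $\square$

From now on the family is powerful, and we fix such a $u$ for the analysis. Define
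$$\Delta(r)=\min_{\theta\in K_r}m(\theta).$$

**Lemma 4** (Convexity of the best rate). *For $r\ge0$ we have $\Delta(r)=\min_{K_r}f-r$. In particular, $\Delta$ is convex and strictly decreasing.*

*Proof.* On $K_r$ we have $m\ge f-r$, with equality where $\mathcal L=r$. A minimizer of $f$ on $K_r$ can be moved along $u$ until $\mathcal L=r$ without increasing $f$. This proves the formula. The function $r\mapsto\min_{K_r}f$ is nonincreasing. It is convex because $f$ is convex and $sK_r+(1-s)K_{r'}\subseteq K_{sr+(1-s)r'}$ for $s\in[0,1]$. $\square$

**Lemma 5** (The optimal level is the root). *We have $0<r^*\le\ell$ and $\Delta(r^*)=m(\theta^*)=0$. Every $\theta\in K_{r^*}$ satisfies*
$$p_\theta(S)\ge\alpha\qquad\text{and}\qquad\mathrm{KL}(p^S_{\theta^*}\|p^S_\theta)\le m(\theta).$$

*Proof.* Since $0$ is infeasible in (1), $r^*>0$. For $\theta\in K_{r^*}$ and $0\le s<1$, (3) gives $\mathcal L(s\theta)<r^*$, so $m(s\theta)>0$ by the optimality of $\theta^*$. Letting $s\to1$ gives $m(\theta)\ge0$. As $m(\theta^*)\le0$, it follows that $\Delta(r^*)=m(\theta^*)=0$.

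By Lemma 4, $f(\theta^*)=r^*=\min_{K_{r^*}}f\le f(0)\le\ell$. In particular $\theta^*$ minimizes $f$ on $K_{r^*}$, so $\nabla f(\theta^*)^\top(\theta-\theta^*)\ge0$. By (4), the divergence is at most $f(\theta)-r^*\le m(\theta)$. $\square$

Thus $M_S$ is reliable throughout $K_{r^*}$, and it suffices to find a point of $K_{r^*}$ where $m$ is small.

## 4 A MOMENT BOUND FOR TRUNCATED EXPONENTIAL FAMILIES

Set $D^2=2\ell/\lambda$ and $G^2=8L(LD^2+k+\ell)$. Note that $DG\ge\ell\ge1$.

**Lemma 6** (Second moment after truncation). *Every $\theta\in K_{r^*}$ satisfies $\|\theta\|\le D$ and $\mathbb E_{p^S_\theta}\|T\|^2\le G^2$.*

*Proof.* The first claim follows from (3) and $r^*\le\ell$. Again by (3), for all $y\in\mathbb R^k$,
$$\mathbb E_{p_\theta}e^{y^\top T}=e^{\mathcal L(\theta+y)-\mathcal L(\theta)}\le e^{LD^2+L\|y\|^2}.$$
Averaging over $y\sim\mathcal N(0,I/(4L))$ gives $\mathbb E_{p_\theta}e^{\|T\|^2/(8L)}\le2^{k/2}e^{LD^2}$. Conditioning on $S$ multiplies this bound by at most $1/\alpha\le e^\ell$. Jensen's inequality finishes the proof. $\square$

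**Corollary 7** (Distance to the root). *For $0\le r\le r^*$ we have $\Delta(r)\le2DG\sqrt{r^*-r}$.*

*Proof.* Put $s=r/r^*$ and $\xi=r^*-r$. By (3), $s\theta^*\in K_r$ and
$$\|\theta^*-s\theta^*\|\le(1-s)\sqrt{2r^*/\lambda}\le D\sqrt\xi .$$
By (4) and Lemma 6, $f$ is $G$-Lipschitz on $K_{r^*}$. Since $f(\theta^*)=r^*$, we get $\Delta(r)\le f(s\theta^*)-r\le\xi+DG\sqrt\xi$. Finally, $\sqrt\xi\le\sqrt\ell\le DG$. $\square$

## 5 LEARNING WITHOUT HALLUCINATIONS

**Theorem 8** (Generation without hallucinations). *Let $0<\epsilon\le1$. Suppose that $\{p_\theta\}$ satisfies (2), is powerful with respect to $S$ and the data, and has $p_{\theta_0}(S)>\alpha$. Let $\theta^*$ be any solution of (1). In the model of Section 2.1, Algorithm 1 makes*
$$\widetilde O\big(\sqrt k\,(k+\ell)\,\ell/\epsilon^2\big)\le\widetilde O\big(k^{3/2}\ell^2/\epsilon^2\big)$$
*calls to $M_S$ and runs in time $\mathrm{poly}(k,1/\epsilon,\log(1/\alpha))$. With probability at least $99\%$, its output satisfies*
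$$\mathrm{KL}(p^S_{\theta^*}\|p^S_{\hat\theta})\le\epsilon,\qquad p_{\hat\theta}(S)\le(1+\epsilon)\alpha,\qquad\mathcal L(\hat\theta)\le\mathcal L(\theta^*).$$

**Roadmap of the proof.** Section 5.1 shows that Probe$(r)$ estimates $\Delta(r)$ and finds a point that nearly attains it, provided $r\le r^*$. Section 5.2 shows that the outer loop keeps $r\le r^*$ and stops quickly. The parameters are

$$\delta=\frac\epsilon{20},\qquad d=\Big(\frac{\delta}{DG}\Big)^2,\qquad j=\Big\lceil\log_{4/3}\frac\ell d\Big\rceil,\qquad J=(j+1)^2,$$
$$\gamma=\frac1{800J},\qquad\eta=\frac{\gamma\delta}{G^2},\qquad N=\Big\lceil\frac{5\sqrt k\,D^2G^2}{\gamma^3\delta^2}\Big\rceil,\qquad n_0=\Big\lceil\frac{3200}{\delta^2}\Big\rceil .$$

---

**Algorithm 1** Search from below

1. Run rejection sampling $n_0$ times at $\theta=0$. If $Z$ proposals are used in total, set $\hat m_0=\log(n_0/(\alpha Z))$.
2. Set $r\leftarrow0$ and $b\leftarrow\infty$.
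3. Repeat $J$ times:
   - Let $(\theta,v)\leftarrow$ Probe$(r)$. If $v\le9\delta$, **return** $\theta$.
   - If $v\le\frac34b$, *reset*: $a\leftarrow r$, $b\leftarrow v$, $r\leftarrow r+d$.
   - Otherwise, *double*: $r\leftarrow2r-a$.
4. **Return** $0$.

---

**Algorithm 2** Probe$(r)$

1. Draw $w\sim\mathcal N(0,(D/\gamma)^2I)$. Perform steps 2 and 3 once with $y_1=w$ and once with $y_1=-w$.
2. For $t=1,\dots,N$, set
$$\theta_t=\Pi_r(y_t),\qquad z_t=M_S(\theta_t),\qquad y_{t+1}=y_t-\eta T(z_t).$$
Let $\theta=\theta_\tau$, where $\tau$ is uniform in $\{1,\dots,N\}$.
3. For $i=1,\dots,N$, draw $s_i$ uniformly from $[0,1]$ and let $z_i'=M_S(s_i\theta)$. Set
$$v=\hat m_0-\mathcal L(\theta)+\frac1N\sum_{i=1}^N\theta^\top T(z'_i).$$
4. Of the two pairs $(\theta,v)$, **return** the one with smaller $v$.

---

### 5.1 THE ITERATES LIE ON THE BOUNDARY

**Proposition 9** (Accuracy of a probe). *Suppose $0\le r\le r^*$ and $|\hat m_0-m(0)|\le\delta/2$. With probability at least $1-4\gamma$, the output of* Probe$(r)$ *satisfies*
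$$\theta\in K_r,\qquad m(\theta)\le v+\delta,\qquad|v-\Delta(r)|\le2\delta.\tag{5}$$

*Proof.* All calls are made in $K_r\subseteq K_{r^*}$, so the oracle is reliable and Lemma 6 applies. Consider first the run with $u^\top y_1=|u^\top w|$.

*Boundary.* A standard normal variable lies in $[-\gamma,\gamma]$ with probability at most $\gamma$. So $u^\top y_1>D$ except with probability $\gamma$. By Lemma 3, $u^\top y_t$ is almost surely nondecreasing. Thus $\|y_t\|>D$ and $y_t\notin K_r$ for every $t$. Each projection $\theta_t$ then lies on the boundary of $K_r$, that is, $\mathcal L(\theta_t)=r$.

*Convergence.* This step is not conditioned on the preceding event. Let $\theta^\circ$ minimize $f$ on $K_r$, and put
$$g_t=T(z_t),\qquad\nu_t=y_t-\Pi_r(y_t),\qquad P_t=\|y_t-\theta^\circ\|^2-\|\nu_t\|^2\ge0 .$$
The projection inequality $\nu_t^\top(\Pi_r(y_{t+1})-\theta_t)\le0$ gives
$$\|\nu_{t+1}\|^2\ge\|\nu_t\|^2+2\nu_t^\top(\nu_{t+1}-\nu_t)\ge\|\nu_t\|^2-2\eta\,\nu_t^\top g_t .$$
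Expanding $\|y_{t+1}-\theta^\circ\|^2$ and subtracting, we obtain
$$P_{t+1}\le P_t-2\eta\,g_t^\top(\theta_t-\theta^\circ)+\eta^2\|g_t\|^2 .$$
Given the past, $g_t$ has mean $\nabla f(\theta_t)$, and $\nabla f(\theta_t)^\top(\theta_t-\theta^\circ)\ge f(\theta_t)-f(\theta^\circ)$ by convexity. Also,
$$P_1=2y_1^\top(\theta_1-\theta^\circ)+\|\theta^\circ\|^2-\|\theta_1\|^2\le4D\|w\|+D^2,$$
so $\mathbb EP_1\le5\sqrt kD^2/\gamma$. Summing over $t$ yields
$$\mathbb E\big[f(\theta_\tau)-f(\theta^\circ)\big]\le\frac{5\sqrt kD^2}{2\gamma\eta N}+\frac{\eta G^2}2\le\gamma\delta .$$
Now combine Markov's inequality, the boundary property and Lemma 4. Except with probability $2\gamma$, this run has
$$m(\theta_\tau)=f(\theta_\tau)-r\le\Delta(r)+\delta .$$

*Evaluation.* In either run, condition on $\theta$. The variables $\theta^\top T(z_i')$ are independent with second moment at most $D^2G^2$. Their mean is
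$$\int_0^1\theta^\top\nabla f(s\theta)\,ds=f(\theta)-f(0)=m(\theta)+\mathcal L(\theta)-m(0).$$
By Chebyshev's inequality, $|v-m(\theta)|\le\delta$ except with probability $4D^2G^2/(N\delta^2)\le\gamma$.

Outside these events, of total probability at most $4\gamma$, both runs have $v\ge m(\theta)-\delta\ge\Delta(r)-\delta$, and one has $v\le\Delta(r)+2\delta$. This proves (5). $\square$

### 5.2 PROOF OF THEOREM 8

The variable $Z$ is a sum of $n_0$ independent geometric variables, so $p_0(S)Z/n_0$ has mean $1$ and variance at most $1/n_0$. Except with probability $16/(n_0\delta^2)\le1/200$, it is within $\delta/4$ of $1$, and then $|\hat m_0-m(0)|\le\delta/2$. Given this, the probability that some probe at a level $r\le r^*$ violates (5) is at most $4\gamma J=1/200$. Assume that neither failure occurs.

**The level never exceeds $r^*$.** This holds initially. Suppose a probe at $r\le r^*$ does not end the algorithm, so that $v>9\delta$.

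If the algorithm resets, then $\Delta(r)\ge v-2\delta\ge2\delta$, and Corollary 7 gives $r+d\le r^*$. If it doubles, then $b<\frac43v$, and (5) at the levels $a$ and $r$ gives
$$\Delta(a)\le b+2\delta<\tfrac43v+2\delta<2v-4\delta\le2\Delta(r).$$
By convexity, $\Delta(2r-a)\ge2\Delta(r)-\Delta(a)>0$. Since $\Delta$ is decreasing with root $r^*$, we get $2r-a<r^*$.

**The loop returns.** The first probe has $v\le\Delta(0)+2\delta\le\ell$, and it either returns or resets. The $i$-th reset therefore has $d<9\delta<b\le(3/4)^{i-1}\ell$, so there are at most $j$ resets. After a reset, the levels probed are $a+d,a+2d,a+4d,\dots$ until the next reset or the return. These levels are at most $r^*\le\ell$, so there are at most $j+1$ of them. The total number of probes is at most $1+j(j+1)<J$, and the algorithm returns within step 3.

**The output is correct.** By (5), $\hat\theta\in K_{r^*}$ and $m(\hat\theta)\le10\delta=\epsilon/2\le\log(1+\epsilon)$. These are the bounds on the loss and on the hallucination rate. Lemma 5 gives the KL bound.

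**Cost.** There are at most $n_0+4NJ$ calls. Each is accompanied by $O(k)$ arithmetic operations and $O(1)$ primitives. With $\kappa=L/\lambda$, we have $D^2G^2=O(\kappa^2\ell(k+\ell))$ and $J=O(\log^2(2\kappa k\ell/\epsilon))$. The number of calls is thus $O(\kappa^2J^4\sqrt k\,(k+\ell)\ell/\epsilon^2)$, as claimed. $\square$

## REFERENCES

[RH] *Reducing Hallucinations in Generative Models through Truncated Statistics.* Manuscript.

A. Aravkin, J. Burke, D. Drusvyatskiy, M. Friedlander, and S. Roy. Level-set methods for convex optimization. arXiv:1602.01506, 2016.

A. Blum, A. Frieze, R. Kannan, and S. Vempala. A polynomial-time algorithm for learning noisy linear threshold functions. *Algorithmica*, 1998.

C. Daskalakis, T. Gouleakis, C. Tzamos, and M. Zampetakis. Efficient statistics, in high dimensions, from truncated samples. *FOCS*, 2018.

A. Gelman and X.-L. Meng. Simulating normalizing constants: from importance sampling to bridge sampling to path sampling. *Statistical Science*, 1998.

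S. Hanneke, A. Kalai, G. Kamath, and C. Tzamos. Actively avoiding nonsense in generative models. *COLT*, 2018.

D. Hsu, S. Kakade, and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 2012.

K. Karatapanis, V. Kontonis, and C. Tzamos. Oracle efficient truncated statistics. *ICLR*, 2025.

J. Lee, A. Wibisono, and M. Zampetakis. Learning exponential families from truncated samples. *NeurIPS*, 2023.

C. Lemaréchal, A. Nemirovskii, and Y. Nesterov. New variants of bundle methods. *Mathematical Programming*, 1995.

J. Moré and D. Sorensen. Computing a trust region step. *SIAM Journal on Scientific and Statistical Computing*, 1983.

Y. Nesterov. Primal-dual subgradient methods for convex problems. *Mathematical Programming*, 2009.

N. Rittler and K. Chaudhuri. Distribution learning with valid outputs beyond the worst-case. *NeurIPS*, 2024.

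M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A USING MEMBERSHIP QUERIES ALONE

**Corollary 10** (Additive guarantee). *Let $0<\alpha,\epsilon\le1$, and let the family be powerful and satisfy (2). With $\widetilde O(k^{3/2}/\epsilon^3)$ membership queries and time $\mathrm{poly}(k,1/\epsilon)$, one can find, with probability at least $98\%$, a parameter with $\mathcal L(\hat\theta)\le\mathcal L(\theta^*)$ and $p_{\hat\theta}(S)\le\alpha+\epsilon$. Here every membership query is charged.*

*Proof.* Use $O(1/\epsilon^2)$ queries to estimate $p_{\theta_0}(S)$ within $\epsilon/4$, with failure probability at most $1/200$. If the estimate is at most $\alpha+3\epsilon/4$, return $\theta_0$.

Otherwise $p_{\theta_0}(S)>\alpha':=\alpha+\epsilon/2$, and we apply Theorem 8 with rate $\alpha'$ and accuracy $\epsilon/2$. Relaxing the constraint cannot increase the optimal loss, and $(1+\epsilon/2)\alpha'\le\alpha+\epsilon$.

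Since $\alpha'\ge\epsilon/2$, the algorithm makes at most $Q=\widetilde O(k^{3/2}/\epsilon^2)$ calls. Answer each by rejection sampling, cut off after $\lceil(2/\epsilon)\log(200Q)\rceil$ proposals. The probability that some call with $p_\theta(S)\ge\alpha'$ is cut off is at most $1/200$. $\square$

## B THE COST OF MEASURING THE INITIAL RATE

This appendix justifies the cost convention in Section 2.1. The proof of Theorem 8 does not depend on it.

**Proposition 11** (Conditional samples do not reveal the mass). *There is an absolute constant $\epsilon_0>0$ such that the following holds whenever $1/\alpha\ge8$ is an integer. Suppose an algorithm accesses $S$ only through $\mathbf 1_S$ and an exact black-box sampler for $p_\theta^S$. If it achieves $\mathrm{KL}(p^S_{\theta^*}\|p^S_{\hat\theta})\le\epsilon_0$ with probability $99\%$ on all instances of Theorem 8 with $k=\lambda=L=1$, then it makes at least $1/(20\alpha)$ queries in total in the worst case.*

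*Proof.* Let $R=\alpha^{-4}$ and $X=\mathbb R\times\{1,\dots,R\}$. Take $p_\theta=\mathcal N(\theta,1)\otimes\mathrm{Uniform}$ and $T(x,i)=x$, with the single data point $(0,1)$. For $c\in\{4,8\}$, let $S=(0,\infty)\times B$, where $B$ is a uniformly random set of $c\alpha R$ indices.

The family is powerful by Lemma 3, with $u=-1$. Writing $\Phi$ for the normal distribution function, we have $p_\theta(S)=c\alpha\Phi(\theta)$. Hence $p_0(S)\ge2\alpha$ and $\theta^*=\Phi^{-1}(1/c)$.

Let $\rho>0$ be the total variation distance between the two laws $\mathcal N(\Phi^{-1}(1/c),1)$ conditioned on $(0,\infty)$, and put $\epsilon_0=\rho^2/4$. The KL guarantee depends only on $c$ and $\hat\theta$. By Pinsker's inequality, no $\hat\theta$ meets it for both values of $c$.

Suppose the algorithm makes at most $Q\le1/\alpha$ queries. Call an index *touched* once it has been queried or returned. Consider a simulator that does not know $c$. It answers a sampling query with the correct law for $x$ and a uniformly random untouched index. It declares $(x,i)\in S$ exactly when $x>0$ and it has previously returned $i$.

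Given the status of the touched indices, the rest of $B$ is a uniformly random subset of the untouched ones, of the appropriate size. The real and simulated answers can therefore be coupled until a membership query hits an untouched index of $B$, or the sampler repeats an index. At each step, these events have probability at most $|B|/(R-Q)\le9\alpha$ and $Q/|B|\le9\alpha$, respectively.

For each $c$, the simulated output thus meets the guarantee with probability at least $0.99-9\alpha Q$. These two events are disjoint, so $1.98-18\alpha Q\le1$ and $Q\ge1/(20\alpha)$. $\square$
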